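# Two Readings of a Complete Proxy Identify Joint Probabilities of Potential Outcomes Exactly When the Error-Free Covariate Does

Claude

*Autonomous unpublished manuscript*

## Abstract

The joint probabilities of potential outcomes tell us how many subjects an exposure helps and how many it harms. Shingaki and Kuroki (2021) identified them from covariates that are independent given the exposure and the potential outcome type. A causal diagram, however, only supplies independence given *all* hidden causes. This paper studies what covariates reveal when the hidden causes are unrestricted. We assume that, given these causes, every exposure level has positive probability, the exposure and the covariate readings are independent, and repeated readings of one covariate share an unknown error law.

The answer is governed by the number $\kappa$ of disjoint pairs of repeated readings. If $\kappa=0$, the covariates give only the ordinary stratified bounds. Now suppose that, in some model fitting the observed distribution, the repeated covariates are complete for the latent trait that the readings measure. Competing models need not have this property. Then one pair identifies the joint law of the potential outcomes if and only if error-free observation of the trait would. This holds for arbitrary outcomes and finitely many exposure levels, in experiments and under unmeasured confounding. In binary experiments whose error-free bounds on the probability of necessity and sufficiency have width $w>0$, the worst-case width is exactly $1/2$, $\sqrt{w(1-w)}$ and $w$ for $\kappa=0$, $\kappa=1$ and $\kappa\ge2$. For compact outcome spaces and a known overlap bound, we also give finite-sample confidence intervals that shrink to a point whenever the target is identified. The proofs are in the supplemental material.

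## 1 Introduction

### 1.1 Practical Background

A physician who wants to know how often a treatment harms, or a court that wants to know whether an exposure caused a disease, needs the joint law of outcomes that are never seen together. Covariates help to the extent that they predict those outcomes. The most predictive traits, such as the state of a tumour, are often measured with substantial error of unknown form. An investigator must then choose between measuring many different indicators and measuring the same indicator again. We show that these choices have very different consequences.

### 1.2 "Bounds", "Proxies", and "Repeated Readings"

Tian and Pearl [15] gave sharp bounds on the probabilities of necessity (PN), sufficiency (PS), and necessity and sufficiency (PNS). Kuroki and Cai [7] narrowed them by stratifying on covariates. Ji, Lei and Spector [6] developed inference for stratified bounds with general outcomes. These methods condition on the recorded covariate, errors included.

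Shingaki and Kuroki [12] obtained point identification by treating covariates as proxies, building on Kuroki and Pearl [8]. They start from an arbitrary collection $\boldsymbol U$ of causes and merge its states into four potential outcome types. They observe that merging can alter independence relations, and they assume that the relations they need hold given the type. Assumptions of this kind also underlie [13, 16]. Shin [11] allows a richer latent variable, but assumes that the potential outcomes are independent given it and imposes completeness on the whole model, as in [5]. Wu and Mao [18] and Shahn and Madigan [10] assume that the law of one potential outcome given the other is the same across strata. In related models, completeness is untestable [2] and uniformly valid inference is problematic [14].

For repeated readings, Vandermeulen and Scott [17] proved that four draws determine a finite mixture with linearly independent components among all mixtures, and that three draws need not. Proposition A.16 of [9] extends the four-draw result to complete continuous mixtures. Thus two readings do not, in general, recover the latent distribution.

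### 1.3 Contribution

We return to the starting point of [12] and keep $\boldsymbol U$ arbitrary, under the positivity and measurement assumptions of Section 2.

With distinct covariates, nothing beyond stratification is possible (Theorem 1). The main result is that two readings of a complete proxy identify every joint probability that the error-free trait would identify (Theorem 2), even though they need not identify the distribution of the trait. For categorical data, a rank condition on observed matrices gives a closed formula (Proposition 1). In experiments, two readings of a complete proxy also recover the error-free conditional Cauchy–Schwarz bound (Theorem 3). For experiments with a finite trait, finite outcomes and positive cell probabilities, we find the exact worst-case identified set of every design (Theorem 4). With one pair it is described by a semidefinite program.

Section 4 gives confidence intervals under a known overlap bound. Their validity requires neither completeness nor a limit on the number of hidden states.

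## 2 Preliminary

The exposure $X$ takes values in a finite set $\mathcal X$ with at least two elements. All other variables take values in standard Borel spaces. A *design* has $m$ covariates, and covariate $j$ is read $r_j\ge1$ times, giving $Z_{j1},\dots,Z_{jr_j}$. Write $\boldsymbol Z$ for all the readings and

$$\kappa=\sum_{j=1}^m\lfloor r_j/2\rfloor$$

for the number of *pairs*. A *model* consists of an arbitrary hidden variable $\boldsymbol U$ and relations

$$Y_x=g_x(\boldsymbol U),\qquad Y=Y_X,\qquad p(X=x\mid \boldsymbol U)=\pi_x,\qquad Z_{ji}\mid \boldsymbol U\sim\theta_j. \tag{1}$$

Here $X$ and all readings are mutually independent given $\boldsymbol U$. The propensities $\pi_x$ and the error laws $\theta_j$ are unknown functions of $\boldsymbol U$. Outcome disturbances are absorbed into $\boldsymbol U$, so the dependence within $\boldsymbol Y=(Y_x)_{x\in\mathcal X}$ is unrestricted.

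We consider two classes of models. In the *observational class*, $\pi_x>0$ almost surely for every $x$, and confounding is otherwise arbitrary. In the *experimental class*, the $\pi_x$ are positive constants.

Fix a class, a design and a model $M$. A model $M'$ of the same class and design is *compatible* if it gives $(X,Y,\boldsymbol Z)$ the same law as $M$. Expectations under $M$ and $M'$ are written $E$ and $E'$. The *identified set* $\mathcal I$ consists of the laws of $(X,\boldsymbol Y)$ under compatible models.

For a variable $S$ of $M$, let $\mathcal I_S$ be the set obtained by treating $S$ as an ordinary observed covariate. It consists of the laws of $(X',\boldsymbol Y')$ over all models in the class having a function $S'$ of $\boldsymbol U'$ such that $(X',Y',S')$ is distributed as $(X,Y,S)$. In particular, $\mathcal I_{\boldsymbol Z}$ gives the usual stratified bounds.

Our targets are $\psi_c=E[c(X,\boldsymbol Y)]$. We call $c$ *simple* if it depends on each $Y_x$ only through a finite measurable partition of the outcome space. Every $c$ is simple when the outcome is categorical. PNS is such a target, and PN and PS are such targets divided by observed probabilities.

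Several results use the following conditions on $M$.

**Condition 1.** There is a function $T$ of $\boldsymbol U$, the *trait*, such that every $\theta_j$ depends on $\boldsymbol U$ only through $T$.

**Condition 2.** Every covariate with $r_j\ge2$ is *complete* for $T$: if $u\in L^2(T)$ and $E[u\mid Z_{j1}]=0$, then $u=0$.

Completeness holds if $T$ is finite and its error laws are linearly independent. It also holds if a reading is $T$ plus independent noise whose characteristic function has no zeros. The trait need not contain the confounders. Under Condition 1,

$$\mathcal I_T\subseteq\mathcal I\subseteq\mathcal I_{\boldsymbol Z}. \tag{2}$$

For the first inclusion, generate readings from $T'$ with the error laws of $M$. For the second, which needs no condition, adjoin the readings to $\boldsymbol U'$. We call $\mathcal I_T$ the *error-free set*.

## 3 Identification

### 3.1 Case 1: Identification based on distinct covariates

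**Theorem 1.** *Let $\kappa=0$, in either class.*

*(a) $\mathcal I=\mathcal I_{\boldsymbol Z}$.*

*(b) Suppose that $Y$ takes finitely many values and that $\boldsymbol Z$ has a density on $[0,1]^m$. Let $C_n$ be a confidence set based on $n$ independent subjects. Suppose it covers $\psi_c$ with probability at least $1-\alpha$ under every model of the class in which $\boldsymbol U$ has finitely many states and every covariate is complete for $\boldsymbol U$. Then, under $M$, each value of $\psi_c$ on $\mathcal I_{\boldsymbol Z}$ lies in $C_n$ with probability at least $1-\alpha$.*

Part (a) is elementary. It shows that the passage from $\boldsymbol U$ to the four types in [12] is a substantive assumption. Part (b) uses an approximation argument in the manner of [2, 14]. It shows that assuming finitely many hidden states and complete proxies does not help inference if the number of states is left unbounded.

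### 3.2 Case 2: Identification based on one pair of readings

**Theorem 2.** *Let $\kappa\ge1$, in either class, and let $M$ satisfy Conditions 1 and 2.*

*(a) For every simple $c$, the target $\psi_c$ is constant on $\mathcal I$ if and only if it is constant on $\mathcal I_T$.*

*(b) $\mathcal I$ is a single law if and only if $\mathcal I_T$ is. In the observational class, this happens exactly when the law of $Y$ given $(X=x,T)$ is almost surely degenerate for every $x$. In the experimental class, it happens exactly when, for almost every value of $T$, that law is nondegenerate for at most one $x$.*

Two remarks are in order. First, the conditions concern $M$ alone, and $M$ need not be the true model. If one model satisfying them fits the observed distribution and has a singleton error-free set, its answer is correct for whichever model in the class generated the data. Second, two readings suffice for any finite number of exposure levels.

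For categorical data there is a direct check that does not mention $T$. Let $Y$ and a covariate $j$ with $r_j\ge2$ take finitely many values. Define the matrices

$$P_{x,y}=\big(p(X=x,Y=y,Z_{j1}=z,Z_{j2}=z')\big)_{z,z'},\qquad P_x=\sum_yP_{x,y}.$$

**Condition 3.** $\operatorname{rank}P_x=\sum_y\operatorname{rank}P_{x,y}$ for every $x$.

**Proposition 1.** *Under Condition 3, in either class, every compatible model satisfies*

$$p(X=x,\boldsymbol Y=\boldsymbol y)=\mathbf 1^\top\Big(\prod_{x'\in\mathcal X}P_{x',y_{x'}}P_{x'}^{+}\Big)P_x\mathbf 1, \tag{3}$$

*where $+$ denotes the Moore–Penrose inverse and the factors may be taken in any order.*

Condition 3 holds in the four-type model of [12] if its two covariates share an invertible error matrix and neither affects $X$. It continues to hold when some types are absent.

When the trait leaves the outcomes uncertain, one pair still retains much of its information.

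**Theorem 3.** *Consider the experimental class with $\kappa\ge1$, and let $M$ satisfy Conditions 1 and 2. Let $Y_0,Y_1$ be real and square integrable. Put $\mu_x=E[Y_x\mid T]$ and $\sigma_x^2=\operatorname{Var}(Y_x\mid T)$. Then every compatible model satisfies*

$$\big|E'[Y_0Y_1]-E[\mu_0\mu_1]\big|\le E[\sigma_0\sigma_1]. \tag{4}$$

*Suppose also that, given $T$, each $Y_x$ has the law of $\mu_x+\sigma_x\xi$ for one symmetric variable $\xi$ of unit variance. Then (4) is sharp, and $\operatorname{Var}(Y_1-Y_0)$ has the same range on $\mathcal I$ as on $\mathcal I_T$.*

If $T$ were observed, (4) would be the conditional Cauchy–Schwarz inequality. A compatible model, however, need not contain any variable that plays the role of $T$. The proof replaces conditioning by the extremal property of the operator geometric mean [1].

### 3.3 Case 3: Identification based on an arbitrary design

Consider an experiment with finitely many outcome values and $T\in\{1,\dots,k\}$. Since $X$ is independent of $\boldsymbol Y$, we regard $\mathcal I$ as a set of laws of $\boldsymbol Y$. Consider families of symmetric $k\times k$ matrices $G_{\boldsymbol y}$ such that

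$$\sum_{\boldsymbol y:\,y_x=y}G_{\boldsymbol y}=\operatorname{diag}\big(p(T=t,Y_x=y)\big)_{t\le k}\qquad\text{for all }x,y. \tag{5}$$

Define three sets of laws:

- $\mathcal G_0$ consists of all couplings of the marginal laws of the $Y_x$.
- $\mathcal G_1$ consists of the laws $\boldsymbol y\mapsto\mathbf 1^\top G_{\boldsymbol y}\mathbf 1$, where (5) holds and every $G_{\boldsymbol y}$ is positive semidefinite.
- For $\kappa\ge2$, $\mathcal G_\kappa$ is the subset of $\mathcal G_1$ obtained from diagonal matrices. It equals $\mathcal I_T$.

**Theorem 4.** *Let $M$ satisfy Conditions 1 and 2.*

*(a) If $\kappa\ge2$, then $\mathcal I=\mathcal I_T$, in either class and for arbitrary $T$ and $Y$.*

*(b) In the finite experimental setting above, suppose that all $p(T=t,Y_x=y)$ are positive. Then $\mathcal I\subseteq\mathcal G_\kappa$. Conversely, for every design and every $\varepsilon>0$, there are $k$-valued error laws, all complete for $T$, for which every point of $\mathcal G_\kappa$ is within $\varepsilon$ of $\mathcal I$.*

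Part (a) adapts the known four-draw results [9, 17] and is included to complete the classification. Part (b) shows that, in the worst case, a third reading and any number of further distinct covariates add nothing to one pair. After normalization, (5) with positive semidefinite matrices describes a joint quantum measurement with prescribed marginals. Theorem 2 is likewise related to the uniqueness of a joint measurement with a projection-valued marginal [4].

**Corollary 1.** *Fix a design and $0<w\le1/2$. Consider experiments with binary $X$ and $Y$ that satisfy Conditions 1 and 2, with any trait, and whose error-free bounds on PNS have width $w$. The supremum of the width of the sharp bounds on PNS is*

$$\tfrac12\ \ \text{if }\kappa=0,\qquad \sqrt{w(1-w)}\ \ \text{if }\kappa=1,\qquad w\ \ \text{if }\kappa\ge2.$$

## 4 Estimation

Let $\mathcal M$ be either the experiments with known assignment probabilities, or the observational models with all $\pi_x\ge\eta$ for a known $\eta>0$. Let the outcome space be compact metric and let $c$ be continuous. This includes all categorical outcomes. Give each covariate space a compact metric that generates its Borel sets, which is possible by the Borel isomorphism theorem.

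Choose $f_1,f_2,\dots$ dense in the unit ball of continuous functions of $(X,Y,\boldsymbol Z)$, and put

$$d(P,P')^2=\sum_{i\ge1}2^{-i}(Pf_i-P'f_i)^2.$$

Let $P_{M'}$ be the observed law under $M'$, and let $\widehat P_n$ be the empirical law of $n$ independent subjects. Following the standard projection method (see, e.g., [3]), define

$$C_n=\big\{\psi_c(M'):\ M'\in\mathcal M,\ d(P_{M'},\widehat P_n)\le(\alpha n)^{-1/2}\big\}. \tag{6}$$

**Theorem 5.** *In this setting, let $M\in\mathcal M$, and let $\Psi$ be the range of $\psi_c$ over compatible models in $\mathcal M$. Then $C_n$ is an interval, possibly empty, and for every $n$ it contains $\Psi$ with probability at least $1-\alpha$. Almost surely, $C_n$ eventually lies in any given neighbourhood of $\Psi$.*

The length of $C_n$ therefore tends to zero whenever Theorem 2 or Proposition 1 identifies the target, although coverage holds over all of $\mathcal M$. This should be compared with Theorem 1(b).

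**Theorem 6.** *Let $X$ be binary. Let $Y$ and a single covariate, read $r\ge2$ times, take finitely many values. Let $M\in\mathcal M$ satisfy Condition 3.*

*(a) The length of $C_n$ is $O_p(n^{-1/2})$ in experiments, and in observational studies with $r\ge3$. It is $O_p(n^{-1/4})$ in observational studies with $r=2$.*

*(b) Consider an observational study with $r=2$ and binary $Y$. Suppose that in $M$ the hidden variable is the potential outcome type, all four types occur, all error probabilities are positive, and $\eta<\pi_x<1-\eta$. If $\alpha<1/2$, every confidence interval for PNS with coverage $1-\alpha$ over $\mathcal M$ has expected length at least $bn^{-1/4}$ under $M$, for some $b>0$ and all large $n$.*

## 5 Numerical Examples

The following values are calculated from population distributions.

In Example A, $T=(T_0,T_1)$ is uniform on $\{0,1\}^2$ and $Y_x=T_x$. A reading equals $T$ with probability $0.7$ and each other value with probability $0.1$. This is the error matrix used in the simulation of [12]. Exposure is assigned by a fair coin, which the observational analyst does not know. Example B is the same except that $Y_x$ differs from $T_x$ with probability $0.05$ given $T$.

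In Example C, $T\sim N(0,1)$ and a reading is $T$ plus $N(0,2)$ noise. Given $T$, we have $Y_0\sim N(T,1/16)$ and $Y_1\sim N(2T,1/16)$. The analyst does not assume normality or additive errors.

**Table 1: Sharp bounds. The entry marked $\subseteq$ is the outer bound (4).**

| Example and target | No covariate | Two readings treated as distinct | The same readings as a pair | Error-free trait |
|---|---|---|---|---|
| A, observational, PNS | $[0,0.5]$ | $[0,0.5]$ | $0.25$ | $0.25$ |
| A, experiment, PNS | $[0,0.5]$ | $[0.18,0.32]$ | $0.25$ | $0.25$ |
| B, experiment, PNS | $[0,0.5]$ | $[0.162,0.338]$ | $\subseteq[0.2025,0.2975]$ | $[0.225,0.275]$ |
| C, experiment, $\operatorname{Var}(Y_1-Y_0)$ | $[0.97,9.28]$ | $[0.97,5.28]$ | $[1,1.25]$ | $[1,1.25]$ |

The two middle columns use the same data. They differ only in whether the analyst knows that the readings share an error law.

## 6 Discussion

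The aim of [12] was to identify joint probabilities without specifying the hidden causes. Under (1), distinct covariates cannot do better than stratification. One pair of readings of a complete proxy achieves point identification exactly when the measured trait would.

The price is the measurement assumption. It is most plausible for duplicate assays or independently sampled specimens. It implies that each $P_{x,y}$ is symmetric and positive semidefinite, but the data cannot confirm it. Some departures are easy to absorb. If the second reading's error law differs from the first by at most $\varepsilon$ in expected total variation, adding $2\varepsilon$ to the radius in (6) preserves coverage.

Our model does not allow a paired reading to affect the exposure, whereas Theorem 2 of [12] allows this for one of its covariates. Neither result contains the other. Efficient computation of (6), and rates for continuous covariates, remain open.

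# Supplemental Material

## A Proofs of theorems

Write $\theta_j(h)=\int h\,d\theta_j$ for bounded measurable $h$. An isometry of the following kind also appears in the four-draw argument of [9].

**Lemma 1.** *Let $M$ satisfy Conditions 1 and 2, let $r_j\ge2$, and let $M'$ be compatible. There is a linear isometry $V:L^2(T)\to L^2(\boldsymbol U')$ with $V\theta_j(h)=\theta'_j(h)$ and $V1=1$. For bounded $\phi$ and all $u,v\in L^2(T)$,*

$$E'[\phi(X,Y)\,Vu\,Vv]=E[\phi(X,Y)\,uv]. \tag{A.1}$$

*In experiments, the same identity holds with $\phi(Y_x)$ in place of $\phi(X,Y)$.*

*Proof.* In any model,

$$E[\phi(X,Y)\theta_j(h)\theta_j(h')]=E[\phi(X,Y)h(Z_{j1})h'(Z_{j2})],$$

so this quantity is the same in $M$ and $M'$. Taking $\phi=1$ shows that $\theta_j(h)\mapsto\theta_j'(h)$ is well defined and isometric. If $u\in L^2(T)$ is orthogonal to all $\theta_j(h)$, then $E[u\mid Z_{j1}]=0$, so $u=0$. The map therefore extends to $L^2(T)$, and (A.1) follows by continuity. In experiments, apply (A.1) to $1(X=x)\phi(Y)/\pi_x$. ∎

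### A.1 Proof of Theorem 1

(a) Take an element of $\mathcal I_{\boldsymbol Z}$, realized with $\boldsymbol Z'$ a function of $\boldsymbol U'$. Let $\theta'_j$ be the point mass at $Z'_{j1}$. Since each covariate is read once, this is a compatible model. The reverse inclusion is in (2).

(b) Start from the same realization. Let $L$ be the dyadic cube of side $2^{-N}$ containing $\boldsymbol Z'$, and put $\boldsymbol U''=(\boldsymbol Y',L)$. Keep the joint law of $(X',\boldsymbol U'')$. The new propensities are $E'[\pi'_x\mid\boldsymbol U'']$, so the class and the value $\psi'$ of the target are preserved.

Number the states of $\boldsymbol U''$ that have positive probability as $i=1,2,\dots$. In state $i$, draw covariate $j$ uniformly from the $j$th side of $L$ with probability $1-1/N$, and from the density $(i+1)z^i$ otherwise. These laws are linearly independent, because a nonzero polynomial without constant term cannot equal a step function. Hence $C_n$ covers $\psi'$ with probability at least $1-\alpha$ under this model.

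Dyadic averages of a density converge to it in $L^1$. The observed law of this model therefore converges to that of $M$ in total variation as $N\to\infty$. So does its $n$-fold product, and the coverage inequality passes to the limit. ∎

### A.2 Proof of Theorem 2

Fix a finite partition $K$ of the outcome space through which $c$ factors, and write $[y]$ for the cell of $y$. Since $p(x\mid T)>0$, we can define the random product set

$$S=\prod_{x}\{a\in K:\ p([Y]=a\mid X=x,T)>0\}.$$

Let $s=\prod_x s_x$ range over the finitely many values of $S$ with positive probability. Put $u_s=1(S=s)\in L^2(T)$.

Consider real tables $D(x,\boldsymbol a)$ on $\mathcal X\times K^{\mathcal X}$. Let $\mathcal N_s$ be the space of tables that vanish outside $\mathcal X\times s$ and satisfy

$$\sum_{\boldsymbol a:\,a_x=a}D(x,\boldsymbol a)=0\qquad\text{for all }x,a. \tag{A.2}$$

In the experimental class, require also that $D(x,\boldsymbol a)/\pi_x$ not depend on $x$. Write $\langle c,D\rangle=\sum_{x,\boldsymbol a}c(x,\boldsymbol a)D(x,\boldsymbol a)$. We show that the following are equivalent:

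1. $\psi_c$ is constant on $\mathcal I_T$.
2. $\langle c,D\rangle=0$ for every $s$ and every $D\in\mathcal N_s$.
3. $\psi_c$ is constant on $\mathcal I$.

**1 implies 2.** The table

$$q(x,\boldsymbol a\mid T)=p(x\mid T)\prod_{x'}p([Y]=a_{x'}\mid X=x',T)$$

is positive exactly on $\mathcal X\times S$. Take a nonzero $D\in\mathcal N_s$ and put

$$\epsilon(T)=u_s\,\frac{\min_{\mathcal X\times s}q(\cdot\mid T)}{2\max|D|}.$$

By (A.2), both $q$ and $q+\epsilon(T)D$ are probability tables, and both are positive exactly on $\mathcal X\times S$.

Given $T$, draw $(X,\boldsymbol a)$ from either table. Then draw each $Y_x$ independently from the law under $M$ of $Y$ given $(X=x,T,[Y]=a_x)$. Take $(T,\boldsymbol Y)$ as the hidden variable. The propensities are positive, and they equal $\pi_x$ in the experimental class. By (A.2), the law of $(X,Y,T)$ is that of $M$. We have thus constructed two elements of $\mathcal I_T$ whose targets differ by $E[\epsilon(T)]\langle c,D\rangle$. Since $E[\epsilon(T)]>0$, statement 2 follows.

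**2 implies 3.** Let $M'$ be compatible and put $v_s=Vu_s$. These functions of $\boldsymbol U'$ may take negative values, but $\sum_sv_s=V1=1$. By (A.1),

$$E'\big[\pi'_x\,1([Y_x]\notin s_x)\,v_s^2\big]=E\big[1(X=x,[Y]\notin s_x)\,u_s\big]=0.$$

Since $\pi'_x>0$ for every $x$, the function $v_s$ vanishes almost surely outside $\{[\boldsymbol Y]\in s\}$. Hence the table

$$D'_s(x,\boldsymbol a)=E'\big[v_s\,1(X=x,[\boldsymbol Y]=\boldsymbol a)\big]$$

vanishes outside $\mathcal X\times s$. In experiments, $D'_s(x,\boldsymbol a)/\pi_x$ does not depend on $x$. Applying (A.1) to $u_s$ and $1$ gives

$$\sum_{\boldsymbol a:\,a_x=a}D'_s(x,\boldsymbol a)=E\big[u_s\,1(X=x,[Y]=a)\big].$$

Let $D_s$ be the corresponding table for $M'=M$. Then $D'_s-D_s\in\mathcal N_s$, and

$$\psi_c(M')-\psi_c(M)=\sum_s\langle c,D'_s-D_s\rangle=0.$$

**3 implies 1** by the inclusion $\mathcal I_T\subseteq\mathcal I$. This proves (a).

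Simple functions separate laws. Hence each of $\mathcal I$ and $\mathcal I_T$ is a singleton exactly when $\mathcal N_s=\{0\}$ for every partition and every $s$.

In the observational class, $\mathcal N_s=\{0\}$ exactly when $s$ is a single point. Indeed, if two points of $s$ differ only in coordinate $x$, give them entries $+1$ and $-1$ at an exposure $x'\ne x$.

In the experimental class, $\mathcal N_s$ corresponds to the tables on $s$ whose one-dimensional margins all vanish. If at most one factor $s_x$ has more than one element, only the zero table qualifies. Otherwise a $2\times2$ table with alternating signs is a nonzero example.

Finally, a law on a standard Borel space is nondegenerate exactly when some member of a fixed countable separating family has probability in $(0,1)$. This gives the conditions in (b). ∎

### A.3 Proof of Proposition 1

Work in any compatible model, and regard $\theta=\theta_j$ as a column vector. Then

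$$P_{x,y}=E[\pi_x1(Y_x=y)\theta\theta^\top].$$

If $h\in\ker P_{x,y}$, then $E[\pi_x1(Y_x=y)(h^\top\theta)^2]=0$. By positivity, $\theta$ lies in the range of $P_{x,y}$ almost surely on $\{Y_x=y\}$.

Condition 3 says that the range of $P_x$ is the direct sum of the ranges of the $P_{x,y}$. For $v$ in this range, $v=\sum_yP_{x,y}P_x^+v$ is therefore its unique decomposition. Consequently,

$$P_{x,y}P_x^+\theta=1(Y_x=y)\,\theta\qquad\text{almost surely}. \tag{A.3}$$

Apply (A.3) successively to $P_x\mathbf 1=E[\pi_x\theta]$, and use $\mathbf 1^\top\theta=1$. ∎

### A.4 Proof of Theorem 3

First suppose that the outcomes are bounded. For $u\in L^2(T)$ define

$$R_xu=Y_x\,Vu-V(\mu_xu)\in L^2(\boldsymbol U').$$

Expanding and applying Lemma 1 gives

$$E'[(R_xu)^2]=E[\sigma_x^2u^2],\qquad E'[R_0u\,R_1v]=E'[Y_0Y_1\,Vu\,Vv]-E[\mu_0\mu_1uv].$$

The second expression is symmetric in $u$ and $v$. It therefore equals $\langle u,Bv\rangle$ for a bounded self-adjoint operator $B$ on $L^2(T)$. By Cauchy–Schwarz,

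$$|\langle u,Bv\rangle|\le\|\sigma_0u\|\,\|\sigma_1v\|.$$

For $\epsilon>0$, let $s_x$ be multiplication by $\sigma_x+\epsilon$. Then $A=s_0^{-1}Bs_1^{-1}$ has norm at most one. With $J=(s_0s_1^{-1})^{1/2}$, the operator

$$H=JAJ^{-1}=(s_0s_1)^{-1/2}B(s_0s_1)^{-1/2}$$

is self-adjoint. Thus, for every $N$,

$$\|H\|^{2^N}=\|H^{2^N}\|=\|JA^{2^N}J^{-1}\|\le\|J\|\,\|J^{-1}\|,$$

which forces $\|H\|\le1$. It follows that $|\langle1,B1\rangle|\le E[(\sigma_0+\epsilon)(\sigma_1+\epsilon)]$. Letting $\epsilon\to0$ proves (4).

For square-integrable outcomes, apply this to truncations. The truncations converge in $L^2$ in both models, since the marginal laws agree. Their conditional means and standard deviations also converge in $L^2$, so (4) passes to the limit.

Under the last hypothesis, the couplings $Y_0=\mu_0+\sigma_0\xi$, $Y_1=\mu_1\pm\sigma_1\xi$ belong to $\mathcal I_T$. They attain both ends of (4), and their mixtures attain every value in between. Now use (2) and the fact that the marginal moments are identified. ∎

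### A.5 Proof of Theorem 4

(a) We follow the argument of [9]. Choose two disjoint pairs, from covariates $j$ and $l$, possibly with $j=l$. Construct $V$ from $j$. Given bounded $h,h'$, choose $h_n$ with $\theta_j(h_n)\to\theta_l(h)\theta_j(h')$ in $L^2$. The quantity

$$E\big[(\theta_j(h_n)-\theta_l(h)\theta_j(h'))^2\big]$$

is determined by the law of the four readings, so it has the same value in $M'$. Hence $V(\theta_l(h)u)=\theta'_l(h)Vu$ for $u=\theta_j(h')$, and then for all $u$ by density.

By induction, $V\prod_i\theta_l(h_i)=\prod_i\theta'_l(h_i)$. Bounded variables are determined by their moments, so (A.1) shows that $(X,Y,\theta_l)$ has the same law in both models. By completeness, every element of $L^2(T)$ is a limit of functions of $\theta_l$. Thus $T=\tau(\theta_l)$ almost surely for some measurable $\tau$. Taking $T'=\tau(\theta_l')$ gives $\mathcal I\subseteq\mathcal I_T$.

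(b) The case $\kappa\ge2$ follows from (a). The inclusion for $\kappa=0$ holds because the marginals are identified. For $\kappa=1$, put $v_t=V1(T=t)$ and

$$G_{\boldsymbol y}(t,t')=E'[1(\boldsymbol Y=\boldsymbol y)v_tv_{t'}].$$

These matrices are positive semidefinite and satisfy (5) by Lemma 1. Since $\sum_tv_t=1$, the number $\mathbf 1^\top G_{\boldsymbol y}\mathbf 1$ is the probability of $\boldsymbol y$ in $M'$.

**Converse for $\kappa=1$.** One covariate, say the first, is read two or three times. The others are read once and form a vector $\boldsymbol W$, possibly empty. Let $e_t$ be the unit vectors of $\mathbb R^k$, and take

$$\theta_1=(1-\delta)\mathbf 1/k+\delta e_T,\qquad \theta_j=(1-\delta')\mathbf 1/k+\delta'e_T\quad(j\ge2).$$

All these covariates are complete when $0<\delta,\delta'\le1$.

Put $p^0(t,\boldsymbol y)=p(t)\prod_xp(Y_x=y_x\mid t)$ and $G^0_{\boldsymbol y}=\operatorname{diag}(p^0(t,\boldsymbol y))_t$. This is a positive definite solution of (5). Mixing with it shows that positive definite solutions give a dense subset of $\mathcal G_1$. Finitely many of them therefore give an $\varepsilon$-net. Let $G$ be one of these.

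Let $\mathcal F$ be the space of polynomials of degree at most three on the hyperplane $\mathbb H=\{v:\mathbf 1^\top v=1\}$. Each $f$ of degree at most two equals $v^\top F_fv$ for a unique symmetric matrix $F_f$. Extend $f\mapsto F_f$ linearly to $\mathcal F$ in any fixed way. Define linear functionals

$$\Lambda_{\boldsymbol y,\boldsymbol w}(f)=\sum_tp^0(t,\boldsymbol y)p(\boldsymbol w\mid t)f(e_t)+k^{1-m}\operatorname{tr}\big((G_{\boldsymbol y}-G^0_{\boldsymbol y})F_f\big).$$

If $f\in\mathcal F$ is nonnegative on $\mathbb H$, then it has degree at most two and $F_f$ is positive semidefinite. For such $f$ we have $\Lambda_{\boldsymbol y,\boldsymbol w}(f)=\operatorname{tr}(N_{\boldsymbol y,\boldsymbol w}F_f)$, where

$$N_{\boldsymbol y,\boldsymbol w}=\operatorname{diag}\big(p^0(t,\boldsymbol y)p(\boldsymbol w\mid t)\big)_t+k^{1-m}(G_{\boldsymbol y}-G^0_{\boldsymbol y}).$$

As $\delta'\to0$, this matrix tends to $k^{1-m}G_{\boldsymbol y}$. Fix $\delta'>0$ so small that all these matrices, for all members of the net, are positive definite.

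Each $\Lambda_{\boldsymbol y,\boldsymbol w}$ is then strictly positive on the nonzero nonnegative members of $\mathcal F$. It therefore lies in the interior of their dual cone. That cone is the closure of the convex cone generated by point evaluations. A finite-dimensional convex set contains the interior of its closure. Hence $\Lambda_{\boldsymbol y,\boldsymbol w}$ is integration against a finitely supported positive measure $\nu_{\boldsymbol y,\boldsymbol w}$ on $\mathbb H$.

Since $G$ and $G^0$ both satisfy (5),

$$\sum_{\boldsymbol y:\,y_x=y}\int f\,d\nu_{\boldsymbol y,\boldsymbol w}=E[f(e_T)1(Y_x=y,\boldsymbol W=\boldsymbol w)]\qquad(f\in\mathcal F). \tag{A.4}$$

In particular, the measures together have mass one. Use them as the law of $\boldsymbol U'=(\boldsymbol y,\boldsymbol w,v)$. Let the potential outcomes be $\boldsymbol y$ and the single readings be $\boldsymbol w$. Set $\theta'_1=(1-\delta)\mathbf 1/k+\delta v$, and randomize $X$ as in $M$. There are finitely many atoms over the whole net, and they do not depend on $\delta$. So $\theta_1'$ is a probability vector for all of them when $\delta$ is small.

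The probability of specified values for at most three readings is a polynomial $f\in\mathcal F$, evaluated at $v$ in $M'$ and at $e_T$ in $M$. By (A.4), $M'$ is compatible. For $f=1$ we have $F_f=\mathbf 1\mathbf 1^\top$, so $M'$ gives $\boldsymbol y$ the probability

$$\sum_{\boldsymbol w}\Lambda_{\boldsymbol y,\boldsymbol w}(1)=\mathbf 1^\top G_{\boldsymbol y}\mathbf 1.$$

**Converse for $\kappa=0$.** Give all covariates the error law with parameter $\delta'$, and put $p^0(\boldsymbol y)=\sum_tp^0(t,\boldsymbol y)$. Take a finite $\varepsilon$-net of strictly positive couplings $\lambda\in\mathcal G_0$. For small $\delta'$, each table

$$p'(\boldsymbol y,\boldsymbol z)=\sum_tp^0(t,\boldsymbol y)p(\boldsymbol z\mid t)+k^{-m}\big(\lambda(\boldsymbol y)-p^0(\boldsymbol y)\big)$$

is positive. It has the correct $(Y_x,\boldsymbol Z)$ margins, and its $\boldsymbol Y$ margin is $\lambda$. By Theorem 1(a), $\lambda\in\mathcal I$. ∎

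### A.6 Proof of Corollary 1

Put $\omega=\min(\mu_0,1-\mu_0,\mu_1,1-\mu_1)$. The Fréchet bounds given $T$ have width $\omega$, so $w=E[\omega]$. The case $\kappa\ge2$ is Theorem 4(a). Marginal Fréchet bounds have width at most $1/2$, which gives the upper bound for $\kappa=0$. For $\kappa=1$, write $\mathrm{PNS}=E[Y_1]-E[Y_0Y_1]$. By Theorem 3 and Jensen's inequality, the width is at most

$$2E[\sigma_0\sigma_1]\le E\sqrt{\omega(1-\omega)}\le\sqrt{w(1-w)}.$$

For the lower bounds, let $T$ be uniform on $\{1,2\}$. Let $p(Y_0=1\mid T=1)=w$, $p(Y_0=1\mid T=2)=1-w$, and $p(Y_1=1\mid T)=1/2$. The error-free width is $w$, and the width on $\mathcal G_0$ is $1/2$. The matrices

$$G_{y_0y_1}=\frac14\begin{pmatrix}p(Y_0=y_0\mid T=1)&(-1)^{y_0+y_1}\rho\\ (-1)^{y_0+y_1}\rho&p(Y_0=y_0\mid T=2)\end{pmatrix}$$

satisfy (5), and they are positive semidefinite for $|\rho|\le\sqrt{w(1-w)}$. They give $\mathrm{PNS}=1/4-\rho/2$. Theorem 4(b) completes the proof. ∎

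### A.7 Proof of Theorem 5

A model enters (6) only through the law $Q$ of $(\boldsymbol Y,\pi,\theta_1,\dots,\theta_m)$. With the weak topology on error laws, this vector takes values in a compact metric space, and every law on that space defines a model in $\mathcal M$. Both $\psi_c$ and each $Pf_i$ are linear and weakly continuous in $Q$. The constraint in (6) is convex, so $C_n$ is an interval.

Since $E[d(\widehat P_n,P_M)^2]\le1/n$, Markov's inequality gives $d(\widehat P_n,P_M)\le(\alpha n)^{-1/2}$ with probability at least $1-\alpha$. On this event, $\Psi\subseteq C_n$.

By the strong law, $d(\widehat P_n,P_M)\to0$ almost surely. On that event, take any laws $Q_n$ feasible in (6) along a subsequence. By compactness, a further subsequence converges weakly to some $Q$. Its observed law is at distance zero from $P_M$, so $Q$ is compatible. Along that subsequence, $\psi_c(Q_n)\to\psi_c(Q)\in\Psi$. This proves the last assertion. ∎

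### A.8 Proof of Theorem 6

(a) The observation space is finite, so $d$ is induced by a norm. Let $M'\in\mathcal M$ and $\epsilon=d(P_{M'},P_M)$. Uniformly over the models feasible in (6), $\epsilon=O_p(n^{-1/2})$. The expectation of any fixed function of the observations differs between $M$ and $M'$ by $O(\epsilon)$.

By linearity and symmetry, it suffices to treat the target $E[1(X=0)A_0A_1]$, where $A_x=1(Y_x=y_x)$. Put $h_x=(P_{x,y_x}P_x^+)^\top\mathbf 1$, computed under $M$. In either model let $a_x=\theta(h_x)$. By (A.3), $a_x=A_x$ under $M$.

The quantity $E'[1(X=x)(A_x-a_x)^2]$ is an observed expectation involving two readings, and it vanishes under $M$. The lower bound on $\pi'_x$ therefore gives

$$E'[(A_x-a_x)^2]=O(\epsilon). \tag{A.5}$$

In each case below, we replace the target by an observed expectation that is exact under $M$. We then bound the replacement error under $M'$ using (A.5).

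- With two readings, use $E'[1(X=0)A_0a_1]$. The error is $O(\epsilon^{1/2})$.
- With at least three readings, use $E'[1(X=0)A_0(3a_1^2-2a_1^3)]$. For $A\in\{0,1\}$ we have $|A-3a^2+2a^3|\le(3+2|a|)(A-a)^2$. Since $a_1$ is bounded, the error is $O(\epsilon)$.
- In experiments, use $\pi_0E'[A_0a_1+a_0A_1-a_0a_1]$. The error is $\pi_0E'[(A_0-a_0)(A_1-a_1)]=O(\epsilon)$.

(b) The cell $(X,Y)=(0,0)$ contains two types, $u$ with $(Y_0,Y_1)=(0,1)$ and $u'$ with $(Y_0,Y_1)=(0,0)$. For $i\in\{u,u'\}$, let $q_i=p(\boldsymbol U=i,X=0)$, let $\vartheta_i$ be the error law, and put $v_i=\sqrt{q_i}\,\vartheta_i$. Rotate these vectors:

$$\tilde v_u=v_u\cos\epsilon+v_{u'}\sin\epsilon,\qquad \tilde v_{u'}=-v_u\sin\epsilon+v_{u'}\cos\epsilon.$$

For small $\epsilon$, put $\tilde q_i=(\mathbf 1^\top\tilde v_i)^2$ and $\tilde\vartheta_i=\tilde v_i/\mathbf 1^\top\tilde v_i$. Then

$$\sum_i\tilde q_i\tilde\vartheta_i\tilde\vartheta_i^\top=P_{0,0},\qquad \Delta_i:=\tilde\vartheta_i-\vartheta_i=O(\epsilon),\qquad \tilde q_u-q_u=2\epsilon\sqrt{q_uq_{u'}}+O(\epsilon^2).$$

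Construct $M_\epsilon$ by replacing $q_i$ with $\tilde q_i$ and keeping all other joint probabilities of type and exposure. Split each of the two types into states $(i,\zeta)$, $\zeta=\pm1$, with

$$p(\zeta\mid i,X=1)=\tfrac12,\qquad p(\zeta\mid i,X=0)=\tfrac12(1+\gamma\zeta).$$

Give state $(i,\zeta)$ the error law $\vartheta_i+\zeta\Delta_i/\gamma$. Fix $\gamma>0$ small. For all small $\epsilon$, the error laws are probability vectors and the propensities lie in $[\eta,1-\eta]$. Thus $M_\epsilon\in\mathcal M$.

Within type $i$, the joint law of the two readings is

$$\vartheta_i\vartheta_i^\top+\gamma^{-2}\Delta_i\Delta_i^\top\ \text{ if }X=1,\qquad \tilde\vartheta_i\tilde\vartheta_i^\top+(\gamma^{-2}-1)\Delta_i\Delta_i^\top\ \text{ if }X=0.$$

The observed law therefore changes by $O(\epsilon^2)$, while PNS changes by $\tilde q_u-q_u$, which has exact order $\epsilon$. All observed cells have positive probability, so the Kullback–Leibler divergence for $n$ subjects is $O(n\epsilon^4)$.

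Take $\epsilon=tn^{-1/4}$ with $t>0$ small. By Pinsker's inequality, the two sample laws are within $(1-2\alpha)/2$ in total variation. Under $M$, any valid interval then contains both values of PNS with probability at least $(1-2\alpha)/2$. This gives the stated bound on its expected length. ∎
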